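# Exact Detection Guarantees for KL–$L_0$ Label Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

The KoALA detector of Li and Shoukry flags an input when two nearest prototype classifiers, one using KL divergence and one using a thresholded $L_0$ count, disagree. Their main theorem offers a sufficient condition for detection: a large gap between two prototypes in one coordinate. It assumes a coordinate-wise bound on the attack, and its proof chooses the $L_0$ threshold separately for each instance.

We replace this condition by a test that is **necessary and sufficient**. It applies at any deployed threshold and needs no coordinate-wise bound. For a fixed number of classes, it runs in time polynomial in the input size and the inverse margin of the instance. For an arbitrary number $m$ of classes, under the original assumptions, we give a sound polynomial-time test that is complete up to $O(\sqrt m)$ in the $L_0$ counts and explicit tolerances in the real-valued scores. The order $\sqrt m$ is optimal unless P = NP. We also show that the original coordinate-gap condition can hold while an attack goes undetected.

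## 1 Introduction

Small input perturbations can change the prediction of a neural network, which is an obstacle to using such models where errors are costly. One can respond by verifying the network, by training it to be robust, or by adding a detector that refuses suspicious inputs.

We study a detector. KoALA (Li & Shoukry, 2025) compares an embedding with class prototypes under two dissimilarities and abstains if the resulting labels differ. An attacker must then move both classifiers to the same wrong label with a single budget. Li and Shoukry's Theorem 3.1 asserts that this is impossible when the true and adversarial prototypes differ in some coordinate by more than a threshold $\Gamma_i(\epsilon)$.

That result leaves three issues open. It has no converse. Its proof looks for a suitable value of the $L_0$ parameter $\tau$, whereas a deployed detector has a fixed $\tau$. It also allows each coordinate to change by at most $3/16$ of its value. The obstacle to an exact analysis is that the attacker's problem is nonconvex and discontinuous, and that every class has its own $L_0$ threshold, which moves with the attack.

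Our contributions are:

- **An exact test.** We decide whether detection is guaranteed, for every $\tau$, with or without the coordinate-wise bound.
- **A test for many classes.** We give a sound certificate computable in time polynomial in both the dimension and the number of classes, with a quantitative converse.
- **Lower bounds.** Unless P = NP, the exact test cannot be made polylogarithmic in the inverse margin or polynomial in the number of classes, and the count loss of the second test has optimal order.
- **Separations.** No nontrivial coordinate gap suffices by itself, and certifying the two classifiers separately can lose an unbounded factor in radius.

The results are theoretical. Like the original theorem, they concern perturbations of the embedding.

## 2 Related Work

**Detectors with guarantees.** The closest work is Li and Shoukry (2025), from which we take the detector and the threat model. Jonas and Evans (2020) formalize the same unanimity requirement for ensembles of networks. Zhang et al. (2026) certify detection through Lipschitz bounds on the margin, and Kaul et al. (2026) through discrepancies between two metric spaces. These works give sufficient conditions. We give a condition for KoALA that is also necessary.

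**Certifying prototype and threshold classifiers.** Voráček and Hein (2022) give exact algorithms and hardness results for prototype classifiers with $\ell_1$, $\ell_2$ and $\ell_\infty$ distances, and a margin bound for semi-metrics. KL divergence is not a semi-metric, and their results concern a single classifier. Wang et al. (2020) prove that $\ell_p$ verification of decision stump ensembles is NP-complete and give a sound knapsack-style dynamic program. Our exact test uses the same type of dynamic program. It additionally handles moving thresholds, the simplex constraint and unbounded KL scores.

**Separable optimization and discrepancy.** The Shapley–Folkman argument bounds the loss from convexifying a separable problem in terms of its number of coupling constraints (see Udell & Boyd, 2016, and the refinement of Kerdreux et al., 2017). Here its basic form would lose $O(m)$ counts. We obtain $O(\sqrt m)$ by iterated partial coloring (Spencer, 1985; Lovett & Meka, 2015), and the matching lower bound from Charikar et al. (2011). To enumerate the moving thresholds we use the perceptron argument for covering numbers (see Zhang, 2002). These tools are known. The new steps are the linearization of the thresholds, the resulting joint certificates, and the realization of hard instances by KoALA prototypes.

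## 3 Methodology

### 3.1 The Detector and Its Evasion Margin

Let $d,m\ge2$, and let $\Delta$ be the set of strictly positive vectors in $\mathbb R^d$ with sum one. Fix prototypes $c_1,\dots,c_m\in\Delta$ and $\tau\in[0,1]$. Define
$$s_j(q)=\frac{\tau}{d}\|q-c_j\|_1,\qquad N_j(q,\theta)=\#\{i:|q_i-c_{j,i}|>s_j(q)+\theta\}.$$
The KL head predicts the class minimizing $KL(c_j\|q)$. The $L_0$ head predicts the class minimizing $L_0(c_j,q)=N_j(q,0)$. Ties go to the smallest index. The detector abstains if the heads disagree.

Let $p$ be the clean embedding and $k$ a wrong class. For $j\ne k$, put $w_j=c_k-c_j$, $e_j=\mathbf 1[j<k]$, and
$$g_j(q)=KL(c_j\|q)-KL(c_k\|q)=H(c_k)-H(c_j)+\sum_i w_{j,i}\log q_i, \tag{1}$$
where $H$ is entropy and logarithms are natural.

The assumptions of Li and Shoukry are as follows.

- **A1** *Normalization:* all embeddings and prototypes lie in $\Delta$.
- **A2** *Budget:* the attacked embedding $q$ satisfies $\|q-p\|_2\le\epsilon$.
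- **A3** *Coordinate-wise bound:* $|q_i-p_i|\le\frac3{16}p_i$ for all $i$.
- **A4** *Clean agreement:* both heads predict the true class at $p$.

We call $q$ *admissible* if it satisfies A1, A2 and, when it is imposed, A3. An *evasion* is an admissible $q$ at which both heads predict $k$. Detection is guaranteed at $p$ exactly when no wrong class has an evasion.

To measure how close an instance is to the borderline, call $q\in\Delta$ a *$\theta$-evasion*, for real $\theta$, if

- **(E1)** $\|q-p\|_2\le\epsilon-\theta$;
- **(E2)** $g_j(q)\ge\theta$ for all $j\ne k$;
- **(E3)** $N_j(q,\theta)\ge N_k(q,-\theta)+e_j$ for all $j\ne k$;
- **(E4)** when A3 is imposed, $\log\frac{13}{16}+\theta\le\log\frac{q_i}{p_i}\le\log\frac{19}{16}-\theta$ for all $i$.

These conditions become stricter as $\theta$ grows. Every evasion is a $0$-evasion, and every $\theta$-evasion with $\theta>0$ is an evasion. The *evasion margin* is the finite number
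$$M=\sup\{\theta:\text{a $\theta$-evasion exists}\}.$$

### 3.2 Theoretical Guarantees

All data are rational, with total bit length $L$, and $0<\epsilon\le2$. Put $\Lambda=\max_{j\ne k,\,i}|w_{j,i}|/p_i$. The letter $C$ denotes absolute constants.

**Theorem 3.1.** *Assume A1 and A2.*

**(a)** *With or without A3, there is a deterministic test that always halts and accepts if and only if no evasion exists. If $M\neq0$, its running time is $(d/\eta)^{O(m)}\,\mathrm{poly}(L)$, where $\eta=\min\{|M|,1\}$.*

**(b)** *Under A3, for every $\eta\in(0,1]$ there is a deterministic test with running time $m^{O(1/\eta^3)}\,\mathrm{poly}(L)$ that accepts only if no evasion exists. If it rejects, then some admissible $q$ satisfies, for all $j\ne k$,*
$$g_j(q)\ge-C\Lambda\epsilon\log^{3/2}m,\qquad N_j(q,-\theta)\ge N_k(q,\theta)-C\sqrt m, \tag{2}$$
*where $\theta=\epsilon\big(\eta/\sqrt d+C\log^{3/2}(m)/d\big)$.*

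**(c)** *Fix any rational $\tau\in(0,1]$ and suppose P $\ne$ NP. Even under A1–A4, the time in (a) cannot be reduced to $\mathrm{poly}(L,\log(1/\eta))$ for $m=2$, nor to $\mathrm{poly}(L,1/\eta)$ for general $m$. For some absolute $c>0$, no polynomial-time test achieves (b) with $c\sqrt m$ in place of $C\sqrt m$, even with $\theta=\epsilon/\sqrt d$ and with the KL inequality removed.*

Part (a) certifies every instance that any valid sufficient condition could certify. For $M=0$ we prove termination but no efficient time bound. Keeping only the true and adversarial prototypes gives an exact test for the pairwise event studied by Li and Shoukry. Its time is polynomial in $L$ and the inverse pairwise margin, whatever the number of classes.

In part (b), acceptance is a guarantee for the unmodified detector. The tolerances appear only in the converse. A budget spread evenly moves each coordinate by $\epsilon/\sqrt d$, and $\theta$ is a fraction $\eta+O(\log^{3/2}(m)/\sqrt d)$ of this amount. The quantity $\Lambda\epsilon$ is the largest first-order change in a KL gap from moving one coordinate by $\epsilon$. The counts range up to $d$. We claim optimality only for the $\sqrt m$ term.

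The next statement compares the theorem with the two earlier types of certificate. It is proved in Appendix B.

**Proposition 3.2.** *Fix $d\ge5$, $\tau\in(0,1]$ and $G<1$. There are two prototypes with $|c_{1,1}-c_{2,1}|>G$ for which both of the following hold.*

1. *There are instances satisfying A1–A4 that admit an evasion, with $\epsilon\to0$, along which the explicit threshold $\Gamma_1(\epsilon)$ of Li and Shoukry tends to $0$.*
2. *There are clean embeddings satisfying A4 at which each head can be flipped by a perturbation of norm tending to $0$, while no evasion exists within a fixed positive radius.*

Thus the original theorem fails with the threshold given in its proof. Any valid threshold depending only on $\epsilon$, $d$ and $\tau$ must be at least $1$, and is therefore vacuous.

**Proof Sketch for Theorem 3.1.** The full proof is in Appendix A.

(i) *Few classes* (Prop. A.1). Once the thresholds are guessed, all constraints are sums over coordinates. At most $m-1$ coordinates need to approach zero, and a linear program handles them.

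(ii) *Moving thresholds* (Prop. A.2). The thresholds are approximately linear in a bounded Hilbert space feature of the attack. A list of $m^{O(1/\eta^3)}$ guesses therefore suffices in every dimension.

(iii) *Incompatibility* (Props. A.3 and A.4). For each guess we ask whether a random perturbation can fool both heads in expectation. If it can, partial coloring yields a deterministic perturbation satisfying (2).

(iv) *Hard instances* (Prop. A.5). Prototypes can encode prescribed threshold tests while the KL head remains cheap to flip.

## Impact Statement

These results determine when a label-agreement detector can be trusted at a given embedding. A guarantee on raw inputs also requires a valid bound on how far the encoder's output can move. The tests can expose evading embeddings, which is useful for auditing but also informative to an attacker. We have not evaluated their practical running time.

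## Appendix A: Proof of Theorem 3.1

A function is *separable* if it is a constant plus $\sum_i f_i(x_i)$. We extend $s_j$ to all vectors by its formula, and $g_j$ to positive vectors by the last expression in (1). Since $\sum_iw_{j,i}=0$, the function $g_j$ is invariant under rescaling. Also $\|w_j\|_1\le2$.

### A.1 Necessary and sufficient conditions for a successful attack

**Proposition A.1.** *Let $\theta\in[-1,1]$ and $\eta\in(0,1]$ be rational. In time $(d/\eta)^{O(m)}$ times a polynomial in the input length, one can either certify that no $\theta$-evasion exists or produce a $(\theta-\eta)$-evasion.*

*Proof.* Put $\gamma=\eta/17$ and $\varphi=\gamma/d$.

**The algorithm.** Without A3, let $X_i=\{\varphi(1+\gamma)^n:n\ge0\}\cap(0,2]$. With A3, let $X_i$ consist of points $p_i(1+\gamma)^n$, $n\in\mathbb Z$. We include all those satisfying (E4) at level $\theta-\gamma$, and only points satisfying it at level $\theta-2\gamma$. Approximate logarithms suffice to choose such a set.

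Enumerate all $t\in(\gamma\mathbb Z\cap[0,1])^m$ and all $T\subseteq[d]$ with $|T|\le m-1$. Under A3, use only $T=\emptyset$. Consider the vectors $x\in\prod_iX_i$ with $x_i=\varphi$ on $T$, and define
$$n_j(x)=\#\{i:|x_i-c_{j,i}|>t_j+\theta-3\gamma\}\quad(j\ne k),$$
$$n_k(x)=\#\{i:|x_i-c_{k,i}|>t_k-\theta+3\gamma\}.$$

The $2m+1$ functions $\sum_ix_i$, $\|x-p\|_2^2$, $s_j(x)$ and $g_j(x)$ are separable. Approximate each summand to within $\gamma^2/(2d)$ by an integer multiple of $\gamma^2/(2d)$. The *signature* of $x$ consists of the approximate sums and the $m$ counts. On two vectors with the same signature, each of the $2m+1$ functions differs by at most $\gamma^2$.

Each summand varies in an interval of length $O(\log(d/\gamma))$. So for each prefix length there are $(d/\gamma)^{O(m)}$ partial signatures. Processing the coordinates in order and keeping one vector per partial signature yields a representative $x'$ of every attainable signature.

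A representative *passes* if, for all relevant $j$,
$$\Big|\sum_ix'_i-1\Big|\le3\gamma,\qquad \|x'-p\|_2\le\epsilon-\theta+3\gamma,\qquad |s_j(x')-t_j|\le4\gamma,\qquad n_j(x')\ge n_k(x')+e_j, \tag{3}$$
and some $z\ge0$ supported on $T$ satisfies
$$\tilde g_j(x')-\langle w_j,z\rangle\ge\theta-3\gamma\qquad(j\ne k). \tag{4}$$
Here $\tilde g_j$ is a rational approximation of $g_j$ within $\gamma^2$. Condition (4) is a linear program, so the total time is as claimed.

**If a $\theta$-evasion $q$ exists, some representative passes.** Choose $t$ with $|t_j-s_j(q)|\le\gamma$. Let $x_i$ be the smallest point of $X_i$ that is at least $q_i$. Then $\|x-q\|_1\le d\varphi+\gamma=2\gamma$. Hence $n_j(x)\ge N_j(q,\theta)$ for $j\neq k$, and $n_k(x)\le N_k(q,-\theta)$.

Without A3, put $z_i=\max\{0,\log(\varphi/q_i)\}$. With A3, put $z=0$. In both cases $x_ie^{-z_i}/q_i\in[1,1+\gamma]$, so
$$g_j(x)-\langle w_j,z\rangle\ge\theta-2\gamma.$$
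By Carathéodory's theorem for cones in $\mathbb R^{m-1}$, we can replace $z$ by a nonnegative vector with the same inner products $\langle w_j,z\rangle$, supported on a set $T\subseteq\operatorname{supp}z$ of size at most $m-1$. We have $x_i=\varphi$ on $T$. The representative of the signature of $x$ therefore satisfies (3) and (4).

**A passing representative gives a $(\theta-\eta)$-evasion.** Put $x''_i=x'_ie^{-z_i}$ and $q'=x''/\sum_ix''_i\in\Delta$. The algorithm outputs $q'$ as the pair $(x',z)$. We have $\|x''-x'\|_1\le d\varphi=\gamma$, and consequently
$$\Big|\sum_ix''_i-1\Big|\le4\gamma,\qquad\|q'-x'\|_1\le5\gamma,\qquad|s_j(q')-t_j|\le9\gamma.$$
So (E1) holds at level $\theta-8\gamma$. Scale invariance gives $g_j(q')=g_j(x'')\ge\theta-4\gamma$. The displayed bounds also give
$$N_j(q',\theta-17\gamma)\ge n_j(x')\quad(j\ne k),\qquad N_k(q',-\theta+17\gamma)\le n_k(x'),$$
which proves (E3) at level $\theta-17\gamma$. Under A3 we have $x''=x'$, and normalizing changes each logarithm by at most $8\gamma$. Thus (E4) holds at level $\theta-10\gamma$. ∎

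### A.2 The thresholds reachable by an attack

**Proposition A.2.** *For $\eta\in(0,1]$, one can list in time $m^{O(1/\eta^3)}\mathrm{poly}(L)$ a set $\mathcal N\subset\mathbb Q^m$ with the following property. Whenever $\|q-p\|_2\le\epsilon$, some $t\in\mathcal N$ satisfies $\max_j|s_j(q)-t_j|\le2\eta\epsilon/\sqrt d$.*

*Proof.* Put $r=\epsilon/\sqrt d$, $x=(q-p)/r$ and $a_j=(c_j-p)/r$. Then $\frac1d\sum_ix_i^2\le1$ and
$$s_j(q)-s_j(p)=\tau r\cdot\frac1d\sum_i\big(|x_i-a_{j,i}|-|a_{j,i}|\big). \tag{5}$$
Let $\tilde x_i$ be $x_i$ clipped to $[-1/\eta,1/\eta]$. Since $|x_i-\tilde x_i|\le\eta x_i^2/4$, clipping changes the average in (5) by at most $\eta/4$.

Work in $L^2([d]\times[-1/\eta,1/\eta])$, with the uniform probability measure on $[d]$ and Lebesgue measure on the interval. Let $\Phi(i,u)=\operatorname{sgn}\tilde x_i$ for $u$ between $0$ and $\tilde x_i$, and $\Phi(i,u)=0$ otherwise. Let $\psi_j(i,u)=\operatorname{sgn}(u-a_{j,i})$. Then
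$$\langle\Phi,\psi_j\rangle=\frac1d\sum_i\big(|\tilde x_i-a_{j,i}|-|a_{j,i}|\big),\qquad\|\Phi\|^2=\frac1d\sum_i|\tilde x_i|\le1,\qquad\|\psi_j\|^2=\frac2\eta.$$

Start from $z=0$. While some $j$ has $|\langle\Phi-z,\psi_j\rangle|>\eta$, add $\pm\frac{\eta^2}2\psi_j$ to $z$, with the sign of that inner product. Each step lowers $\|\Phi-z\|^2$ by at least $\eta^3/2$. The process therefore stops within $2/\eta^3$ steps.

The $\psi_j$ do not depend on $q$. So we can enumerate all sums $z$ of at most $2/\eta^3$ terms $\pm\frac{\eta^2}{2}\psi_j$, of which there are at most $(2m+1)^{2/\eta^3}$. For each one, list the vector $(s_j(p)+\tau r\langle z,\psi_j\rangle)_j$, computed to within $\eta r/2$. For the sum at which the process stops, the total error is at most $(\frac14+1+\frac12)\eta r$. ∎

### A.3 From random to deterministic perturbations

We use Theorem 4 of Lovett and Meka (2015, arXiv numbering) with starting point $0$. Letting their approximation parameter tend to zero and using compactness gives the following form.

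**Partial coloring lemma.** *Let $v_1,\dots,v_R\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_R\ge0$ satisfy $\sum_le^{-\lambda_l^2/16}\le n/16$. Then some $\xi\in[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$ and satisfies $|\langle\xi,v_l\rangle|\le\lambda_l\|v_l\|_2$ for all $l$.*

**Proposition A.3.** *Let $\delta$ be a finitely supported random vector in $[-\epsilon,\epsilon]^d$ with $\mathbb E\|\delta\|_2^2\le2\epsilon^2$. Let $\mathcal F$ be a family of at most $3m$ separable functions on the box $Q=\prod_i\operatorname{conv}\operatorname{supp}\delta_i$. Then there is $\bar\delta\in Q$ with*
$$\sum_i\bar\delta_i=\mathbb E\sum_i\delta_i,\qquad\|\bar\delta\|_2^2\le\mathbb E\|\delta\|_2^2,$$
*such that for each $f\in\mathcal F$,*
$$|f(\bar\delta)-\mathbb Ef(\delta)|\le\begin{cases}C\sqrt m&\text{if the summands of $f$ take values in $\{0,1\}$},\\ C\ell\epsilon\log^{3/2}m&\text{if the summands of $f$ are $\ell$-Lipschitz.}\end{cases}$$

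*Proof.* Only the marginals $\pi_i$ of $\delta$ matter. Consider the polytope of marginals on the given supports that preserve the expectations of $\sum_i\delta_i$, $\|\delta\|_2^2$ and all $f\in\mathcal F$. It is defined by nonnegativity and at most $d+3m+2$ equations. Pass to a vertex. Its *excess*
$$E=\sum_i(|\operatorname{supp}\pi_i|-1)$$
is at most $3m+2\le4m$.

While $E\ge128$, perform the following round. Within each coordinate, form as many disjoint pairs of atoms as possible. The total number $n$ of pairs satisfies $64\le E/2\le n\le E$. Write pair $b$ as $(x_b,x'_b)$, in coordinate $i_b$, with masses $\omega_b\le\omega'_b$. For $\xi\in[-1,1]^n$, move mass $\xi_b\omega_b$ from $x_b$ to $x'_b$. All masses stay nonnegative. The expectation of a separable $f$ changes by $\langle\xi,v^f\rangle$, where
$$v^f_b=\omega_b\big(f_{i_b}(x'_b)-f_{i_b}(x_b)\big).$$
For $\{0,1\}$-valued summands, $\|v^f\|_2\le\sqrt n$. For $\ell$-Lipschitz summands,
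$$\|v^f\|_2^2\le2\ell^2\sum_b\big(\omega_bx_b^2+\omega'_bx_b'^2\big)\le2\ell^2\,\mathbb E\|\delta\|_2^2\le4\ell^2\epsilon^2.$$

Apply the lemma with $\lambda=0$ for $\sum_i\delta_i$ and $\|\delta\|_2^2$, so that these two expectations are preserved. Use $\lambda=4\sqrt{\log(128m/n)}$ for the members of $\mathcal F$. This is allowed because $2+3n/128\le n/16$. Replacing $\xi$ by $-\xi$ if necessary, at least $n/4$ entries equal $+1$. Each of them removes an atom, so the new excess is at most $7E/8$.

There are $O(\log m)$ rounds, which gives a total change of $O(\ell\epsilon\log^{3/2}m)$ in the Lipschitz case. In round $r\ge0$ we have $n\le4m(7/8)^r$, and $u\log(128m/u)$ is increasing on $(0,4m]$. The total change in the $\{0,1\}$ case is therefore at most
$$8\sqrt m\sum_{r\ge0}(7/8)^{r/2}\sqrt{\log32+r\log(8/7)}=O(\sqrt m).$$

At the end, fewer than $128$ coordinates are random. Let $\bar\delta$ be the vector of means. This preserves the coordinate sum, and Jensen's inequality gives the norm bound. It changes $f$ by a further amount of at most $128$ in the first case and $256\ell\epsilon$ in the second. ∎

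### A.4 The incompatibility condition for many classes

Assume A3. Take $\mathcal N$ from Proposition A.2 and a rational $\beta\in[2\eta\epsilon/\sqrt d,\,3\eta\epsilon/\sqrt d]$. Put $a=\epsilon/d$, $r_i=\min\{\epsilon,3p_i/16\}$, and $Y_i=\{nr_i/d:n\in\mathbb Z,\ |n|\le d\}$. For $t\in\mathcal N$, define
$$n_j(\delta)=\#\{i:|p_i+\delta_i-c_{j,i}|>t_j-\beta-a\}\quad(j\ne k),$$
$$n_k(\delta)=\#\{i:|p_i+\delta_i-c_{k,i}|>t_k+\beta+a\}.$$

Let $\mathrm{LP}(t)$ ask for distributions of the $\delta_i$ on $Y_i$ such that, for all relevant $j$,
$$\mathbb E\sum_i\delta_i=0,\qquad\mathbb E\|\delta\|_2^2\le(1+1/d)\epsilon^2,\qquad|\mathbb Es_j(p+\delta)-t_j|\le\beta+a,$$
$$\mathbb E\tilde g_j(p+\delta)\ge-2\Lambda\epsilon,\qquad\mathbb En_j(\delta)\ge\mathbb En_k(\delta)+e_j.$$
Here $\tilde g_j$ is a separable rational approximation of $g_j$, accurate to $\Lambda\epsilon/2$ on the grid. (If $\Lambda=0$, then $g_j\equiv0$.) This linear program has $O(d^2)$ variables and $O(d+m)$ constraints besides nonnegativity.

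**Proposition A.4.** *If an evasion exists, then $\mathrm{LP}(t)$ is feasible for some $t\in\mathcal N$. If some $\mathrm{LP}(t)$ is feasible, then an admissible $q$ satisfies (2) with $\theta=2\beta+Ca\log^{3/2}m$.*

*Proof.* As functions of $\delta_i\in[-r_i,r_i]$, the summands of $g_j(p+\delta)$ are $\frac{16}{13}\Lambda$-Lipschitz, and those of $s_j(p+\delta)$ are $\frac1d$-Lipschitz.

Let $q$ be an evasion, and choose $t\in\mathcal N$ with $|t_j-s_j(q)|\le\beta$ for all $j$. Round each $q_i-p_i$ randomly to an adjacent point $\delta_i\in Y_i$, preserving its mean. Every coordinate moves by at most $a$. Thus the expected squared norm grows by at most $da^2=\epsilon^2/d$. Each $s_j$ changes by at most $a$, and each $g_j$ by at most $\frac{16}{13}\Lambda\epsilon$. Every outcome satisfies $n_j(\delta)\ge N_j(q,0)$ for $j\ne k$ and $n_k(\delta)\le N_k(q,0)$. Hence $\mathrm{LP}(t)$ is feasible.

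Conversely, apply Proposition A.3 to a feasible solution and the $3m-1$ functions $g_j$, $s_j$ and $n_j$. Put $q=p+\bar\delta/(1+1/d)$. This point is admissible and differs from $p+\bar\delta$ by at most $a$ in each coordinate. It follows that
$$g_j(q)\ge-C\Lambda\epsilon\log^{3/2}m,\qquad|s_j(q)-t_j|\le\beta+Ca\log^{3/2}m,\qquad n_j(\bar\delta)\ge n_k(\bar\delta)-C\sqrt m.$$
With a large enough constant in $\theta$, the middle bound gives $N_j(q,-\theta)\ge n_j(\bar\delta)$ for $j\ne k$ and $N_k(q,\theta)\le n_k(\bar\delta)$. This proves (2). ∎

### A.5 Prototypes with prescribed $L_0$ tests

Fix a rational $\tau\in(0,1]$. The true class will be $1$ and the target will be $k=2$.

Let $d=100n$. Suppose we are given rationals $\rho\ge1$ and $\zeta\in(0,1]$. For $j\le m$ and $i\le n$, suppose we are also given rationals $b_{j,i}$ and signs $\sigma_{j,i}$, with $\sigma_{1,i}=\sigma_{2,i}=1$. Set $\sigma_{j,n+1}=1$ and $\sigma_{j,i}=-1$ for $i>n+1$, and put
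$$D_j(x)=\frac\tau d\sum_{i\le d}\sigma_{j,i}x_i.$$

**Proposition A.5.** *In polynomial time one can construct $p,c_1,\dots,c_m\in\Delta$ and $h\in(0,1/\rho]$, with $1/h$ polynomially bounded in $d$, $\rho$ and $\max|b_{j,i}|$, such that class $1$ is the unique KL minimizer at $p$ and the following hold. Let $q=p+hx$, where $\sum_ix_i=0$ and $\|x\|_2\le\rho$.*

1. *For $|\theta|\le1$,*
$$N_j(q,h\theta)=3+\#\{i\le n:\sigma_{j,i}x_i-D_j(x)>b_{j,i}+\theta\}. \tag{6}$$
2. *If $x=(x',0,\dots,0,-\zeta,\zeta)$ with $x'\in\mathbb R^n$, then $q\in\Delta$, and $q$ satisfies (E2) and (E4) at level $h$.*

*Proof.* Below, "small $h$" means that $1/h$ exceeds a suitable polynomial, depending only on $\tau$, in $d$, $\rho$ and $\max|b_{j,i}|$.

**Construction.** Put $\nu=h\zeta$ and $S=\tau/(8d)$. Set $p_{d-1}=11\nu$ and $p_d=10\nu$. Set all other $p_i$ equal to $1/(2d)$, except $p_{n+1}\ge1/2$, which makes the sum one. Let $c_{j,i}=p_i-\sigma_{j,i}a_{j,i}$, with the $a_{j,i}$ chosen as follows.

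- For $i\le n$, take $a_{j,i}=S-hb_{j,i}$. For small $h$ this lies in $[S/2,2S]$.
- For $n+2\le i\le d-2$, take $a_{j,i}=S/4$ if $j\le2$, and $a_{j,i}=S/8$ otherwise.
- Choose $a_{j,n+1}$ and $R_j=a_{j,d-1}+a_{j,d}$ so that, for each $j$, the $a_{j,i}$ with $\sigma_{j,i}=1$ sum to $1/16$, as do those with $\sigma_{j,i}=-1$. Split $R_j$ between coordinates $d-1$ and $d$ in the ratio $1:2$ if $j=2$, and $2:1$ otherwise.

The first group sums to at most $1/400$ and the second to at most $1/32$. Thus $R_j>1/40$, and the three remaining values $a_{j,i}$ exceed $1/120>2S$. Each $c_j$ has sum one and entries at least $1/(4d)$. Moreover $R_1=R_2$, and for $j\ge3$,
$$R_j-R_1\ge(d-n-3)S/8-2nS\ge\tau/80.$$

**The $L_0$ head.** For small $h$ we have $|q_i-c_{j,i}|=a_{j,i}+h\sigma_{j,i}x_i$, so $s_j(q)=S+hD_j(x)$. Coordinates $n+1$, $d-1$ and $d$ are counted. Coordinates $n+2,\dots,d-2$ are not. The remaining comparisons are exactly those in (6).

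**The KL head.** Let $q$ be $p$ or a point as in item 2. In the latter case, the last two coordinates of $p$ have been swapped. For small $h$, all other coordinates are at least $1/(4d)$. Therefore
$$KL(c_j\|q)=(R_j+21\nu)\log(1/\nu)+O(\log d).$$
Once $h\le d^{-C/\tau}$, the divergence of each class $j\ge3$ exceeds those of classes $1$ and $2$ by at least $1$.

After swapping the last two entries of $c_2$, it is within $O(hn(1+\max|b_{j,i}|))$ of $c_1$ in $\ell_1$. Entropy is $O(\log d)$-Lipschitz in $\ell_1$ on probability vectors with entries at least $1/(4d)$. So (1) gives
$$g_1(q)=\frac{R_1}3\log\frac{q_d}{q_{d-1}}+O\big(hn(1+\max|b_{j,i}|)\log d\big).$$
For small $h$, this is negative at $p$ and at least $h$ after the swap. Finally, $|\log(q_i/p_i)|\le\log1.1<\log\frac{19}{16}-h$ for all $i$, which gives (E4). ∎

With $B=2\rho+2$, the choice $b_{j,i}=-B$ makes coordinate $i$ always counted in (6). The choice $b_{j,i}=B$ makes it never counted.

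### A.6 Proof of Theorem 3.1

**Part (a).** For $\eta'=1/2,1/4,\dots$, run Proposition A.1 with accuracy $\eta'$ at $\theta=0$ and at $\theta=2\eta'$. Accept if the first run certifies that no $0$-evasion exists. Reject if the second produces an $\eta'$-evasion. Both answers are correct. If $M<0$, acceptance occurs once $\eta'<|M|$. If $M>0$, rejection occurs once $2\eta'<M$. This gives the time bound.

To cover $M=0$, multiply each KL comparison by a common denominator of the prototype entries and exponentiate. On $\Delta$, it becomes a polynomial inequality with rational coefficients. Each $L_0$ comparison is a Boolean combination of rational linear inequalities. The existence of an evasion is thus a sentence in the first-order theory of the real field, which is decidable (Tarski, 1951). Interleave that decision procedure step by step with the one above.

**Part (b).** Carry out Section A.4 with $\eta/6$ in place of $\eta$, and accept if every $\mathrm{LP}(t)$ is infeasible. Propositions A.2 and A.4 give the claim.

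**Part (c), two classes.** We reduce from the NP-complete problem Partition: given positive integers $z_1,\dots,z_r$ with $r\ge2$, decide whether some signed sum $\sum_i\pm z_i$ vanishes. Put $Z=\sum_iz_i$. Apply Proposition A.5 with
$$m=2,\qquad n=r+1,\qquad\rho=Z+2,\qquad\zeta=\Big(\frac{\tau}{10dZ}\Big)^2.$$
Take $(b_{1,i},b_{2,i})=(z_i,-z_i)$ for $i\le r$, and $(b_{1,n},b_{2,n})=(-B,B)$. Choose a rational $\epsilon$ with
$$\|z\|_2+5\zeta Z\le\epsilon/h\le\|z\|_2+6\zeta Z.$$
At $p$ the two counts are $4$ and $r+3$, so A4 holds.

Write $D=D_1(x)=D_2(x)$ and $u_i=x_i-D$. By (6), for $|\theta|\le\zeta$, condition (E3) at level $h\theta$ says exactly that
$$u_i\notin(-z_i-\theta,\,z_i+\theta]\qquad\text{for all }i\le r. \tag{7}$$

Suppose a vanishing signed sum exists. Take $x_i=\pm(1+2\zeta)z_i$ with those signs, $(x_{d-1},x_d)=(-\zeta,\zeta)$, and zero elsewhere. Then $D=0$ and $\|x\|_2\le\|z\|_2+4\zeta Z$. So $p+hx$ is an $h\zeta$-evasion, and $M\ge h\zeta$.

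Conversely, let $p+hx$ be a $(-h\zeta)$-evasion. Then $\|x\|_2\le\|z\|_2+7\zeta Z\le\rho$. By (7), $|u_i|=z_i-\zeta+f_i$ with $f_i\ge0$ for $i\le r$. Since $\sum_ix_i=0$, we have $D=\frac{2\tau}d\sum_{i\le n+1}x_i$. Hence
$$\sum_{i\le n+1}u_i=\Big(\frac d{2\tau}-n-1\Big)D,\qquad\sum_{i\le n+1}x_i^2=\sum_{i\le n+1}u_i^2+\Big(\frac d\tau-n-1\Big)D^2.$$
The second identity and $u_i^2\ge z_i^2-2\zeta z_i+f_i^2$ give
$$\sum_{i\le r}f_i^2+u_n^2+u_{n+1}^2+D^2\le\|x\|_2^2-\|z\|_2^2+2\zeta Z\le65\zeta Z^2.$$
So each of $f_i$, $|u_n|$, $|u_{n+1}|$ and $|D|$ is at most $9Z\sqrt\zeta$. The first identity now yields
$$\Big|\sum_{i\le r}\operatorname{sgn}(u_i)z_i\Big|\le\frac d{2\tau}\cdot9Z\sqrt\zeta+r\zeta<1.$$
The sum is an integer, so it vanishes.

Negative instances therefore have $M\le-h\zeta$. In both cases $\log(1/\eta)\le\log(1/(h\zeta))$ is polynomial in the input length, which proves the first claim.

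**Part (c), many classes.** The discrepancy of sets $S_1,\dots,S_u\subseteq[r]$ is $\min_{\chi\in\{\pm1\}^r}\max_l|\sum_{i\in S_l}\chi_i|$. Charikar et al. (2011) prove that, for systems with $u=O(r)$ and some absolute $c_0>0$, it is NP-hard to distinguish discrepancy $0$ from discrepancy at least $c_0\sqrt r$. We may assume $r\ge9$. We may also assume that every $|S_l|$ is even, since otherwise the discrepancy is nonzero.

Apply Proposition A.5 with $n=5r$, $\zeta=1$ and $\rho=\lceil3\sqrt r\rceil+2\le4\sqrt r$. Put $\epsilon=h(\rho-1)$. Use $m=2u+2$ classes: $1$, $2$, and a class $(l,\sigma)$ for each set $S_l$ and each sign $\sigma$. Split $[n]$ into $I_1=[r]$ and two blocks $I_2,I_3$ of size $2r$. All signs are $+1$ and all offsets are $B$, with these exceptions.

- Class $1$ has offset $1/2$ on $I_2$.
- Class $2$ has offset $-B$ on $r$ coordinates of $I_3$.
- Class $(l,\sigma)$ has sign $\sigma$ and offset $1/2$ on $S_l$, and offset $-B$ on $r-|S_l|/2$ coordinates of $I_3$.

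At $p$, class $1$ has count $3$ and every other class has a larger count, so A4 holds. For $\|x\|_2\le\rho$, the count of class $2$ in (6) is always $r+3$, and $|D_j(x)|\le\rho/\sqrt d<1/5$.

Suppose $\chi$ has discrepancy $0$. Let $x$ equal $\chi$ on $I_1$, $1$ on $I_2$, and $-1-\frac1{2r}\sum_i\chi_i$ on $I_3$. Put $(x_{d-1},x_d)=(-1,1)$ and zero elsewhere. Then $\sum_ix_i=0$ and $\|x\|_2^2\le7.5r+2\le9r$. At $\theta=1/5$, formula (6) gives count $2r+3$ for class $1$ and $r+3$ for every class $(l,\sigma)$. The latter ties go to class $2$. Hence $M\ge h/5$.

Conversely, suppose that $q=p+hx\in\Delta$, that $\|x\|_2\le\rho$, and that
$$N_j(q,-h/5)\ge N_2(q,h/5)-K\qquad(j\ne2). \tag{8}$$
By (6), for each $l$ and $\sigma$, at least $|S_l|/2-K$ indices $i\in S_l$ satisfy $\sigma x_i>\frac12-\frac15-\frac15>0$. Coloring $[r]$ by the signs of the $x_i$ then gives discrepancy at most $2K$.

Taking $K=0$ shows that systems of positive discrepancy have $M\le-h/5$. Here $1/h$ is polynomial in $r$, which proves the second claim.

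For the last claim, choose $c$ so that $2c\sqrt m<c_0\sqrt r$, which is possible because $m=O(r)$. Since $\epsilon/\sqrt d<h/5$, the improved version of (2) would imply (8) with $K=c\sqrt m$. The improved test would thus have to accept every system of discrepancy at least $c_0\sqrt r$. By soundness, it would reject every system of discrepancy $0$. This would give P = NP. ∎

## Appendix B: Proof of Proposition 3.2

Choose $\alpha>0$ so small that $A=1-(d-1)\alpha$ satisfies $A-\alpha>\max\{G,0\}$. Let
$$c_1=(A,\alpha,\alpha,\dots,\alpha),\qquad c_2=(\alpha,A,\alpha,\dots,\alpha),\qquad\kappa=2\tau/d\le2/5.$$
Since $KL(c_2\|q)-KL(c_1\|q)=(A-\alpha)\log(q_1/q_2)$, the KL head predicts class $2$ exactly when $q_2>q_1$. Throughout, $h>0$ tends to zero.

**Item 1.** Choose $z$ so that $z-\alpha=\kappa D$, where $D=A-z$. Let
$$p=(z+h,\ z-h,\ \alpha+(1-\kappa)D,\ \alpha,\dots,\alpha)\in\Delta.$$
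Then $s_1(p)=\kappa(D-h)$ and $s_2(p)=\kappa(D+h)$. The nonzero absolute deviations of $p$ from $c_1$ and $c_2$ are, respectively,
$$\big(D-h,\ \kappa D-h,\ (1-\kappa)D\big)\quad\text{and}\quad\big(\kappa D+h,\ D+h,\ (1-\kappa)D\big).$$
So $L_0(c_1,p)=2<3=L_0(c_2,p)$, and both heads strictly prefer class $1$.

Let $q$ be $p$ with its first two entries swapped. By symmetry, both heads strictly prefer class $2$ at $q$. The point $q$ satisfies A2 with $\epsilon=2\sqrt2h$, and satisfies A3 for small $h$. The same symmetry applies to every other $\tau$ for which class $1$ wins strictly at $p$, so choosing another such $\tau$ does not help.

It remains to evaluate the original threshold. Put
$$v_i=\frac{c_{2,i}-c_{1,i}}{p_i},\qquad K=KL(c_2\|p)-KL(c_1\|p),\qquad J=\Big(\frac{\|c_2-p\|_1+\|q-p\|_1}{\|c_1-p\|_1}-1\Big)|c_{1,1}-p_1|.$$
In this notation, the threshold at the end of Li and Shoukry's proof is
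$$\Gamma_1=\max\left\{\frac{J\|v\|_2\,p_1}{\|v\|_2\,p_1-\epsilon},\ \frac{p_1\|v\|_2\sqrt{\epsilon^2\|v\|_2^2-K^2}+J\|v\|_2^2\,p_1}{\|v\|_2^2\,p_1-K\operatorname{sgn}v_1}\right\}.$$
The square root is real for small $h$, because $\epsilon\|v\|_2/K\to2$. The quantities $\epsilon$, $K$ and $J$ tend to $0$, while $p_1$ and $\|v\|_2$ have positive limits. Thus $\Gamma_1\to0$.

**Item 2.** Now choose $z$ so that $z-\alpha=D/2$, again with $D=A-z$. Let
$$p=\big(z+h,\ z-h,\ \alpha+\kappa D+2h,\ \alpha+(\tfrac12-\kappa)D-2h,\ \alpha,\dots,\alpha\big).$$
In a fixed neighborhood of $\lim_{h\to0}p$, the first two coordinates are counted for both classes, and $s_1(q)-s_2(q)=\kappa(q_2-q_1)$. Every other coordinate has the same deviation from the two prototypes. So $q_2>q_1$ implies $L_0(c_1,q)\le L_0(c_2,q)$, and this neighborhood contains no evasion.

At $p$, no deviation lies in $(s_1(p),s_2(p)]=(\kappa D-\kappa h,\kappa D+\kappa h]$. The counts tie, so A4 holds under the tie rule. Moving mass $2h$ from coordinate $3$ to coordinate $4$ puts the third deviation into this interval and flips the $L_0$ head. Swapping the first two coordinates flips the KL head. Both perturbations have norm $2\sqrt2h$ and satisfy A3 for small $h$. ∎
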